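# Minimal Exponential Families and the Gap between the EM and em Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only the totals of some visible statistics are recorded, the EM algorithm fills in the missing data by conditioning, and the em algorithm does so by an e-projection. The present paper determines the distributions at which these two steps agree. On an arbitrary sample space, four conditions are proved equivalent: 1) the steps coincide for all data and all sample sizes $T$; 2) they give the same second moments of the visible statistic up to $o(1/T)$; 3) the exponential family generated by the visible statistic is a minimal submanifold for the Fisher metric; 4) the visible statistic is the output of a chain of gated binary units. This classifies all minimal exponential families. We also treat independent observations with arbitrary, unequal laws on a fixed finite set of lattice points. The distances between the two steps, summed over all observations, are then bounded by a constant depending only on that set. For a finite-valued visible statistic, the largest gap is therefore either zero, or exactly of order $1/T$, or bounded away from zero.

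**key words:** EM algorithm, e-projection, minimal submanifold, mean curvature, gating network, unbiased estimation, Gibbs conditioning

## 1 Introduction

A stochastic network is often observed only through totals, such as the number of trials in which each visible unit fired. To train it, one completes the data using the current model and refits the model to the completed data. The EM algorithm (Dempster, Laird and Rubin, 1977) completes the data by conditioning. The em algorithm (Csiszár and Tusnády, 1984; Amari, 1995) takes the distribution closest to the model among those reproducing the totals. The refitting step is common to both. See Hino, Akaho and Murata (2022) for a survey.

Amari (1995) compared the two completions. He related their equality on a whole ambient exponential family to linearity of a conditional expectation, gave an example where they differ, and argued that they agree for large samples. The algorithms, however, only ever start from points of the model. This suggests a pointwise question: *at which distributions is the E-step an e-projection, and how far is it from one elsewhere?* We answer it as follows.

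1. The leading term of the gap is the mean curvature of an exponential family. If this term vanishes on an open set, the two steps agree exactly at every sample size.
2. This happens precisely for *gated chains*. These are networks of binary units, each switched on or off by an affine function of the earlier ones. In particular, no exponential family with infinite support is a minimal submanifold.
3. For lattice statistics with finitely many values, the two completed data sets differ by a bounded number of observations. No regularity of the laws or of the data is needed.

The closest earlier result on exact agreement is due to Mano (2025). He showed that, in a graphical model, the conditional expectation of the cell counts equals the maximum likelihood estimator (m.l.e.) exactly when the model is decomposable. His proof uses the formulas in Lauritzen (1996) and the rationality theorem of Geiger, Meek and Sturmfels (2006). Radchenko and Rodriguez Villegas (2019) characterized chordal graphs by a related property of independence polynomials. We assume no graph, no discreteness and no exact agreement. Our intermediate formula (4.1) has the shape of the Horn uniformization of a rational m.l.e. (Huh, 2014), but we derive it from a differential equation. That the first-order bias of a fitted density is a mixture curvature is known (Amari, 1985; Komaki, 1996). The new point is the determination of when it vanishes.

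Earlier bounds on the gap belong to the theory of conditional limit theorems. See Zabell (1980), Diaconis and Freedman (1988) and Dembo and Zeitouni (1996) for identical laws, Takayama, Kuriki and Takemura (2015) for counts growing along a ray, Hájek (1964) for unequal Bernoulli laws, and Rabenoro (2017) for unequal laws with densities. The multivariate results impose nondegeneracy conditions on the laws and on the observed total. For finite lattice supports we remove all such conditions.

Section 2 defines the two steps and gated chains. Section 3 relates the gap to curvature. Section 4, the main part, proves the classification. Section 5 proves the uniform bound, using a moment inequality given in the Appendix.

## 2 Observation of Totals and Gated Chains

### 2.1 The E-step and the e-step

Let $P$ be the distribution of the complete state, visible and hidden, on a standard Borel space. Let $X\in\mathbf R^d$ be the visible statistic. We assume that $X$ has a nonsingular covariance matrix and a finite moment generating function near the origin.

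From $T$ independent trials we observe only $\bar X=(X_1+\cdots+X_T)/T$. The data submanifold is
$$D=\{Q\mid E_Q[X]=\bar X\}.$$
The E-step gives the conditional law $Q^E$ of the state in one trial, given $\bar X$. The e-step gives the point $Q^e\in D$ minimizing the Kullback–Leibler divergence $K(Q\,\|\,P)$. If the model lies in an exponential family with statistics $(X,\mathbf r_h)$, the two steps of Amari (1995) are the expectations of $\mathbf r_h$ under $Q^E$ and $Q^e$.

Both $Q^E$ and $Q^e$ keep the conditional law of the state given $X$. This follows from independence for $Q^E$, and from the chain rule for the divergence for $Q^e$. We may therefore take the sample space to be the closed support $J\subset\mathbf R^d$ of $X$.

We write $\mathcal L$ for the $(d+1)$-dimensional space of affine functions on $J$. We write $Qf$ for the integral of $f$ under $Q$, and $\|\cdot\|$ for the total variation norm, which is the $\ell^1$ norm when $J$ is finite.

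### 2.2 Gated chains

Consider binary units $z_1,\ldots,z_d$ which fire in this order according to
$$\mathrm{Prob}\{z_k=1\mid z_1,\ldots,z_{k-1}\}=p_k\,g_k(z_1,\ldots,z_{k-1}),\qquad 0<p_k<1. \tag{2.1}$$
The gate $g_k$ is an **affine** function. On the possible states of the earlier units it takes only the values 0 and 1, and it is not identically 0. We call $P$ a *gated chain* if $X$ has the law (2.1) after an invertible affine change of coordinates. The convex hulls of these state sets are the 0/1 cases of the polytopes of Nakajima (1986).

**Example 1. Gating networks.** In a binary hierarchical gating network with a fixed input (Jordan and Jacobs, 1994), let $z_k=1$ when the signal reaches node $k$ and is sent to the right. The gate of a child of node $k$ is $z_k$ or $g_k-z_k$. Branches may also merge, since a sum of mutually exclusive gates is a gate. They may run in parallel, since several units may share a gate.

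**Example 2. Mutual inhibition.** Order the vertices of a chordal graph so that the earlier neighbours of each vertex form a clique. Let $g_k$ be 1 minus the sum of $z_l$ over the earlier neighbours $l$ of $k$. This gives the distributions in which no two adjacent units fire together, with a probability weight for each unit.

### 2.3 The two steps in a gated chain

**Theorem 1.** In a gated chain, $Q^E=Q^e$ for every $T$ and all data.

**Proof.** Let $n_k$ be the number of trials in which $z_k=1$, and let $l_k$ be the number in which $g_k=1$. Both are determined by $\bar X$. The likelihood is $\prod_k p_k^{n_k}(1-p_k)^{l_k-n_k}$, so all samples with the observed totals are equally likely.

Such a sample is specified by choosing, for $k=1,2,\ldots$, which $n_k$ of the $l_k$ open trials fire. The number of choices at each stage does not depend on the earlier choices. Hence each choice is conditionally uniform, and $Q^E$ is given by (2.1) with $p_k$ replaced by $n_k/l_k$. (If $l_k=0$, the gate is never open.)

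We have $Q^E\in D$ by exchangeability. Let $Q\in D$ be any distribution on $J$. If $n_k=0$, then $z_k=0$ almost surely under $Q$. If $n_k=l_k$, then $z_k=g_k$ almost surely. So $Q$ is carried by the support of $Q^E$. On that support $\log(Q^E/P)$ is affine, which gives
$$K(Q\,\|\,P)=K(Q\,\|\,Q^E)+K(Q^E\,\|\,P).$$
Thus $Q^E$ is the e-projection. ∎

For two units with $g_1=g_2=1$, the conditional expectation of the hidden statistic $z_1z_2$ is $\bar z_1\bar z_2$. Agreement at a point therefore does not require a linear conditional expectation.

## 3 Geometry of the Gap

### 3.1 Mean curvature of the visible family

The *visible family* consists of the distributions proportional to $e^{\beta\cdot x}P$, with $\beta$ in the interior of the natural parameter space. We denote them by $P_\eta$, where $\eta$ is the mean and ranges over an open set $\mathcal H$. Let $p_\eta=dP_\eta/dP$, and let $V(\eta)$ be the covariance matrix.

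The two steps are the same for all members of the visible family. When $\bar X\in\mathcal H$, the Pythagorean relation gives $Q^e=P_{\bar X}$. Define
$$h_\eta(x)=\frac1{p_\eta(x)}\sum_{i,l}V_{il}(\eta)\,\frac{\partial^2p_\eta(x)}{\partial\eta_i\partial\eta_l}. \tag{3.1}$$
Since $P_\eta\ell$ is affine in $\eta$ for every $\ell\in\mathcal L$, the function $h_\eta$ is orthogonal to $\mathcal L$ in $L^2(P_\eta)$.

It is convenient to drop the normalization. Put $a_x=(1,x)$, and let $m_\xi=e^{\theta\cdot a_x}P$ be the measure with $\int a_x\,dm_\xi=\xi$. Put $G(\xi)=\int a_xa_x^{\top}dm_\xi$. The Legendre transform $\varphi(\xi)$ of $\theta\mapsto\int e^{\theta\cdot a_x}dP$ satisfies
$$\nabla\varphi=\theta,\qquad \nabla^2\varphi=G^{-1}.$$
Since $m_{c\xi}=c\,m_\xi$, the derivatives of $\varphi$ of order $n\ge2$ are homogeneous of degree $1-n$.

Let $\partial_x$ denote differentiation in $\xi$ along $a_x$. The density of $m_\xi$ at $x$ is $e^{\partial_x\varphi}$. Its Hessian in $\xi$ is the density multiplied by
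$$G^{-1}a_xa_x^{\top}G^{-1}+\partial_xG^{-1}.$$
At $\xi=(1,\eta)$ we have $G=\xi\xi^{\top}+\mathrm{diag}(0,V)$, and the Hessian annihilates $\xi$ by homogeneity. Taking the trace against $G$ therefore gives
$$h_\eta(x)=\partial_x^2\varphi-\partial_x\log\det G. \tag{3.2}$$
The first term is $1+(x-\eta)^{\top}V^{-1}(x-\eta)$, and the second is affine in $x$. So $h_\eta$ is a quadratic polynomial, namely the component of the squared Mahalanobis distance orthogonal to $\mathcal L$.

The map $p\mapsto2\sqrt p$ sends the Fisher metric to the metric of a sphere in $L^2(P)$. The tangent directions of the visible family and the radial direction together span $\sqrt{p}\,\mathcal L$. In the coordinates $\beta$ the metric is $V$, and
$$\frac{\partial^2(2\sqrt p)}{\partial\beta_i\partial\beta_l}=\sqrt p\,\Big\{\tfrac12(x-\eta)_i(x-\eta)_l-V_{il}\Big\}.$$
Hence the trace of the second fundamental form is $\frac12\sqrt p\,h_\eta$. The visible family is a *minimal submanifold* exactly when $h_\eta=0$ on $J$ for every $\eta$. For example, two independent binary units give a piece of the Clifford torus.

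### 3.2 The gap of order $1/T$

**Theorem 2.** Let $U\subset\mathcal H$ be a closed ball with $\eta$ in its interior. Let $f$ be a measurable function of polynomial growth. When the trials are drawn from $P_\eta$,
$$\lim_{T\to\infty}T\,E\big[(Q^ef-Q^Ef)\,1_{\{\bar X\in U\}}\big]=\tfrac12P_\eta(fh_\eta). \tag{3.3}$$

**Proof.** Put $u(\eta)=P_\eta f$, a smooth function on $\mathcal H$. The probability that $\bar X\notin U$ is exponentially small in $T$. Since $Q^Ef=E[f(X_1)\mid\bar X]$, the Cauchy–Schwarz inequality gives
$$E[Q^Ef\,1_{\{\bar X\in U\}}]=u(\eta)+o(1/T).$$
On the same event $Q^ef=u(\bar X)$. Taylor's formula and $E|\bar X-\eta|^3=O(T^{-3/2})$ give
$$E[u(\bar X)1_{\{\bar X\in U\}}]=u(\eta)+\frac1{2T}\mathrm{tr}(V\nabla^2u)+o(1/T).$$
By (3.1), the trace equals $P_\eta(fh_\eta)$. ∎

## 4 Minimal Families Are Gated Chains

### 4.1 A symmetry of the third derivatives

Call a nonempty set $S\subset J$ a *visible event* if $1_S\in\mathcal L$, and let $\mathcal B$ be the set of visible events.

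**Theorem 3.** Suppose that $h_\eta=0$ on $J$ for all $\eta$ in a nonempty open set. Then $J$ is finite, $\mathcal L$ is spanned by indicators, and $\log P(\{x\})$ belongs to $\mathcal L$. Moreover, there are real numbers $c_S$, $S\in\mathcal B$, such that every measure with weights $m(x)=e^{\ell(x)}$, $\ell\in\mathcal L$, satisfies
$$m(x)=\prod_{S\in\mathcal B,\ S\ni x}m(S)^{c_S}\qquad(x\in J). \tag{4.1}$$

**Proof.** By (3.2) and homogeneity, $\partial_x^2\varphi=\partial_x\log\det G$ on an open cone, for every $x\in J$. Apply $\partial_y$. The right-hand side becomes symmetric in $x$ and $y$, so
$$\partial_x^2\partial_y\varphi=\partial_x\partial_y^2\varphi\qquad(x,y\in J). \tag{4.2}$$

To solve this system, take a finite set $J_0\subset J$ which affinely spans $\mathbf R^d$. For $N\in\mathbf R^{J_0}$, put
$$\xi=\sum_xN_xa_x,\qquad \Phi(N)=\varphi(\xi),\qquad N(S)=\sum_{x\in S}N_x.$$
We work on an open convex cone of vectors $N$ on which (4.2) holds and $N(S)\neq0$ for all nonempty $S$. Here $\partial_x=\partial/\partial N_x$.

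In any derivative of $\Phi$, equation (4.2) lets us replace one copy of a repeated index by any other index already present. Hence a derivative of order $n$ depends only on the *set* $I$ of its indices. Denote it by $\Phi_{n,I}$, and take $n\ge|J_0|+2$ so that every nonempty $I$ occurs. By Möbius inversion there are unique functions $\gamma_{n,S}$ with
$$\Phi_{n,I}=\sum_{S\supset I}\gamma_{n,S}.$$
Since $\partial_y\Phi_{n,I}=\Phi_{n+1,I\cup\{y\}}$, uniqueness gives
$$\partial_y\gamma_{n,S}=1_S(y)\,\gamma_{n+1,S}.$$
Euler's identity for homogeneous functions now reads $N(S)\gamma_{n+1,S}=(1-n)\gamma_{n,S}$. These two relations show that $N(S)^{n-1}\gamma_{n,S}$ has zero gradient. We write
$$\gamma_{n,S}=(-1)^n(n-2)!\,c_S\,N(S)^{1-n}.$$
The left-hand side depends on $N$ only through $\xi$. So $c_S\ne0$ implies that $1_S$ is an affine function on $J_0$.

We claim that
$$a_x^{\top}G^{-1}a_y=\partial_x\partial_y\Phi=\sum_{S\ni x,y}\frac{c_S}{N(S)}. \tag{4.3}$$
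Indeed, the difference of the last two expressions has vanishing derivatives of order $n-2$, so it is a polynomial. It is also homogeneous of degree $-1$, so it is zero.

The columns of the matrix on the left of (4.3) span the affine functions on $J_0$. Hence these functions have a basis of $d+1$ indicators. They separate points, so $|J_0|\le2^{d+1}$. As $J_0$ was arbitrary, $J$ is finite, and we may take $J_0=J$.

For $S\in\mathcal B$ we have $N(S)=m_\xi(S)$, a positive linear function of $\xi$. By analyticity, (4.3) holds on the whole cone of vectors $\xi$. Its left-hand side is $\partial_y\log m_\xi(\{x\})$. Integration gives
$$m_\xi(\{x\})=b_x\prod_{S\ni x}m_\xi(S)^{c_S}$$
with constants $b_x>0$.

The function $\sum_{S\ni x}1_S-\sum_{S\not\ni x}1_S$, summed over $\mathcal B$, belongs to $\mathcal L$ and has its unique maximum at $x$. Tilting by large multiples of it, we can let $m_\xi$ tend to the unit mass at $x$. This shows that $b_x=1$. Therefore the logarithms of the weights of $m_\xi$ belong to $\mathcal L$, and the $m_\xi$ are exactly the measures $e^\ell$. ∎

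### 4.2 Finding the last unit

We now recover a network from (4.1). The main step is to find a unit on which no gate depends. It plays the role of the simplicial vertex of a chordal graph (Dirac, 1961).

**Theorem 4.** Let $\mathcal L$ be a space of functions on a finite set $J$ which contains the constants, separates points and is spanned by indicators. Suppose that (4.1) holds for all $m=e^\ell$. Then $\mathcal L$ has a basis $1,z_1,\ldots,z_d$ in which every probability distribution $e^\ell$ has the form (2.1).

**Proof.** We use induction on $|J|$. The case $|J|=1$ is trivial, so let $|J|\ge2$.

*1) Polynomials.* Introduce a variable $w_S$ for each $S\in\mathcal B$. For $x\in J$ and $A\subset J$, put
$$w^x=\prod_{S\ni x}w_S,\qquad f_A=\sum_{x\in A}w^x.$$
The monomials $w^x$ are distinct, and each $f_A$ has degree at most one in each variable. In any factorization of such a polynomial, the factors involve disjoint sets of variables and their numbers of terms multiply.

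For positive $w$, the weights $m(x)=w^x$ have the form $e^\ell$. Thus (4.1) gives
$$w^x=\prod_{S\ni x}f_S^{\,c_S}. \tag{4.4}$$
The exponent of each irreducible polynomial is the same on both sides, as one sees by comparing the poles of the logarithmic derivatives. For the variable $w_U$, which divides $f_S$ exactly when $S\subset U$, we get
$$\sum_{S\subset U}c_S1_S=1_U\qquad(U\in\mathcal B). \tag{4.5}$$

Consider the irreducible factors of all the $f_S$, $S\in\mathcal B$, other than monomials. There is at least one, since $f_J$ is not a monomial. Choose such a factor $R$ with the fewest terms. Its coefficients are all equal, and we take them to be 1. Put
$$\mathcal I=\{S\in\mathcal B\mid w_S\text{ occurs in }R\},\qquad \mathcal N=\{S\in\mathcal B\mid R\text{ divides }f_S\}.$$
These sets are disjoint: if $f_S=RR'$, then $w_S$ divides $R'$ and so does not occur in $R$. Comparing the exponents of $R$ in (4.4) gives
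$$\sum_{S\in\mathcal N}c_S1_S=0. \tag{4.6}$$

Write each $x\in J$ as a pair $(b,c)$, where $b$ lists the events of $\mathcal I$ containing $x$ and $c$ lists the other visible events containing $x$. Let $B$ be the set of patterns $b$ given by the terms of $R$. Let $C$ be the set of $c$ such that $(b,c)\in J$ for all $b\in B$. Every $S\in\mathcal N$ has the form $B\times C_S$ with $C_S\subset C$. Put $U=B\times C$, so that
$$f_U=R\sum_{c\in C}w^c.$$

*2) The set $U$ is a visible event.* Fix $A\in\mathcal N$, and apply $w_A\,\partial/\partial w_A$ to the logarithm of (4.4). We obtain
$$1_A=\sum_{S\in\mathcal B}c_S\rho_S1_S,\qquad \rho_S=\frac{f_{S\cap A}}{f_S}. \tag{4.7}$$
Note that
$$f_{S\cap A}=w_A\frac{\partial f_S}{\partial w_A}=w_S\frac{\partial f_A}{\partial w_S}.$$
If $S\in\mathcal N$, the first expression shows that $R$ cancels from $\rho_S$, so $\rho_S$ involves no variable of $\mathcal I$. If $S\notin\mathcal N\cup\mathcal I$, the second expression shows that $R$ divides the numerator of $\rho_S$, while it does not divide the denominator.

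Now put
$$\lambda=1_A-\sum_{S\in\mathcal N}c_S\rho_S1_S.$$
This is a function on $J$ whose values are rational functions of the variables outside $\mathcal I$. It vanishes outside $U$, and on $U$ it does not depend on $b$.

Let $x$ and $y$ have the same pattern $b$. By (4.7),
$$\lambda(x)-\lambda(y)=\sum_{S\notin\mathcal N\cup\mathcal I}c_S\rho_S\{1_S(x)-1_S(y)\}.$$
The right-hand side is a fraction whose numerator is divisible by $R$ and whose denominator is not. The left-hand side involves none of the variables of $R$. Hence both sides vanish, and $\lambda$ is constant on $U$.

Set all the variables equal to 1. Then $\lambda\in\mathcal L$, and by (4.6),
$$\sum_x\lambda(x)=|A|-\sum_{S\in\mathcal N}c_S|S\cap A|=|A|>0.$$
So $\lambda$ is a nonzero multiple of $1_U$, and $U\in\mathcal B$.

*3) Two visible events are translates.* Every event of $\mathcal N$ is contained in $U$. Subtracting (4.6) from (4.5), we see that $U$ is covered by visible events $S\subset U$ with $S\notin\mathcal N$. For such an event,
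$$f_S=w_S\frac{\partial f_U}{\partial w_S}.$$
This is not divisible by $R$, so $S\in\mathcal I$. Therefore $f_S=R_S\sum_{c\in C}w^c$, where $R_S$ consists of the terms of $R$ containing $w_S$.

The polynomial $R_S$ has fewer terms than $R$. By the choice of $R$, it is a monomial. Thus $S=\{b\}\times C$ for some $b$. Since these events cover $U$ and $|B|\ge2$, we obtain two disjoint visible events
$$S_0=\{b_0\}\times C,\qquad S_1=\{b_1\}\times C.$$
The bijection $(b_0,c)\mapsto(b_1,c)$ changes the indicator of each visible event by a constant. Hence it changes each $\ell\in\mathcal L$ by a constant $\delta(\ell)$.

*4) Removing the unit.* Put $J'=J\setminus S_1$, and let $\mathcal L'$ be the restriction of $\mathcal L$ to $J'$. In (4.1), multiply $m$ on $S_1$ by a factor tending to zero. The limit is a formula of the same kind for $(J',\mathcal L')$. By induction, $\mathcal L'$ has a basis $1,z_1,\ldots,z_{d'}$ of the required type.

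Let $\pi:J\to J'$ be the identity on $J'$ and send $(b_1,c)$ to $(b_0,c)$. Every $\ell\in\mathcal L$ satisfies
$$\ell=\ell\circ\pi+\delta(\ell)1_{S_1}.$$
Hence $d=d'+1$, and $\mathcal L$ has the basis consisting of $1$, the functions $z_k\circ\pi$, and $z_d=1_{S_1}$. The function $g_d=1_{S_0}\circ\pi$ is affine in the earlier units. The points of $J$ over a given point of $J'$ are those with $z_d\in\{0,g_d\}$.

Finally, let $\beta_d$ be the coefficient of $z_d$ in $\ell$. Under $e^\ell$, the last unit fires with conditional probability $g_de^{\beta_d}/(1+e^{\beta_d})$. Summing it out produces the factor $(1+e^{\beta_d})^{g_d}$, whose logarithm belongs to $\mathcal L'$. The induction hypothesis then gives (2.1) for the earlier units. ∎

### 4.3 Equivalence of the two steps

**Theorem 5.** The following conditions on $P$ are equivalent.

1) For every $T$ and almost every $\bar X$, the e-projection exists and $Q^E=Q^e$.

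2) There are a closed ball $U\subset\mathcal H$ and a sequence $T\to\infty$ along which
$$Q^E(xx^{\top})-Q^e(xx^{\top})=o(1/T),$$
uniformly for almost every $\bar X\in U$.

3) The visible family is a minimal submanifold for the Fisher metric.

4) $P$ is a gated chain.

**Proof.** Clearly 1) implies 2). Assume 2), and let $\eta$ be interior to $U$. By Theorem 2, $h_\eta$ is orthogonal to all the products $x_ix_l$. It is also orthogonal to $\mathcal L$, and it is itself a quadratic polynomial. Hence it vanishes almost everywhere, and so on $J$ by continuity.

Thus each of 2) and 3) gives the hypothesis of Theorem 3. Theorems 3 and 4 then give 4), and Theorem 1 shows that 4) implies 1). Finally, 1) implies 3) by Theorem 2 with $f=h_\eta$, applied at each $\eta$. ∎

The EM and em algorithms therefore produce identical iterates on any model consisting of gated chains, whatever the hidden variables are. Condition 2) shows that nothing else is possible once the statistics to be filled in include the products $x_ix_l$. This is the case for a Boltzmann machine observed through its firing rates.

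**Corollary 1.** The steps agree for all data and all $T$ at every distribution with a given finite support $J$ if and only if $J$ is affinely independent.

**Proof.** By Theorem 3, agreement forces $\log P\in\mathcal L$ for every such $P$, so $\mathcal L=\mathbf R^J$. Conversely, if $\mathcal L=\mathbf R^J$, then $D$ is a single point. ∎

The linearization trick of Amari (1995, §8.2) is thus the only way to obtain $Q^E=Q^e$ everywhere. The next corollary concerns Bessel's correction.

**Corollary 2.** The variance function of a natural exponential family satisfies
$$\sum_{i,l}V_{il}\,\frac{\partial^2V}{\partial\eta_i\partial\eta_l}=-2V$$
on a nonempty open set if and only if the family consists of gated chains. In that case $\frac{T}{T-1}V(\bar X)$ is exactly unbiased for $V(\eta)$ for every $T\ge2$.

**Proof.** Apply (3.1) to $P_\eta(xx^{\top})=V+\eta\eta^{\top}$. The equation says that $P_\eta(xx^{\top}h_\eta)=0$, which is equivalent to $h_\eta=0$ as above. In a gated chain, let $V(\bar X)$ be the covariance of $Q^e$, also for boundary data. Then $V(\bar X)+\bar X\bar X^{\top}=Q^E(xx^{\top})$, and taking expectations gives the last claim. ∎

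### 4.4 Examples where the steps differ

**Example 3. A rational m.l.e. is not enough.** Let $X$ be the total of two independent units with a common firing probability. The e-step is a rational function of the data. However, $J=\{0,1,2\}$ is not the state set of a gated chain, so the steps differ.

**Example 4. No fixed range of sample sizes is enough.** Let $k\ge3$. Let $P$ be uniform on $2k$ points whose only affine relation is
$$x_1+\cdots+x_k=y_1+\cdots+y_k.$$
For $T<k$, the sample misses some $x_i$ and some $y_i$. Then $D$ is a single point and the steps agree.

For $T=k+1$, take the counts $(2,1,\ldots,1)$ on the $x_i$ and zero on the $y_i$. The E-step assigns the expected count $2/3$ to each $y_i$. The e-step assigns the root $s\in(0,1)$ of
$$(2-s)(1-s)^{k-1}=s^k.$$
This root is $2/3$ only when $k=2$.

## 5 A Uniform Bound in the Product Space

### 5.1 Unequal distributions

When the trials have different inputs, they have different laws $P_1,\ldots,P_T$, and the algorithms act in a product space. Suppose that the trials are independent and that only the total $s=\sum_tX_t$ is observed.

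The E-step gives the conditional laws $Q^E_t$ of the $X_t$. The e-step gives the laws $Q^e_t$ minimizing $\sum_tK(Q_t\,\|\,P_t)$ subject to $\sum_tE_{Q_t}[X]=s$. For equal laws these reduce to $Q^E$ and $Q^e$.

**Theorem 6.** For each finite set $J\subset\mathbf Z^d$ there is a constant $C(J)$ such that
$$\sum_{t=1}^T\|Q^E_t-Q^e_t\|\le C(J) \tag{5.1}$$
for all $T$, all distributions $P_1,\ldots,P_T$ on $J$, and every total $s$ of positive probability.

The probabilities may be arbitrarily small or zero, and $s$ may be arbitrarily close to the boundary. The theorem is an analogue for conditioning of the Shapley–Folkman lemma (Starr, 1969) and of the proximity theorem of integer programming (Cook et al., 1986). As in the latter, we decompose the difference into elementary integer relations.

**Proof.** Write $\mu_t=Q^E_t$ and $q_t=Q^e_t$, and let $E$ denote expectation given the total.

The $\mu_t$ satisfy the constraint and have finite divergence. Since $x\log x$ has infinite slope at zero, the support of $q_t$ contains that of $\mu_t$. By Lagrange multipliers, $q_t$ is proportional to $e^{\beta\cdot x}P_t$ on its support, with a common $\beta$. So the conditional law of the sample is unchanged if each $P_t$ is replaced by $q_t$.

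*1) Decomposition.* Choose numbers $f_t(a,b)\ge0$ which transport the excess of $\mu_t$ to the excess of $q_t$:
$$\sum_bf_t(a,b)=\{\mu_t(a)-q_t(a)\}_+,\qquad \sum_af_t(a,b)=\{q_t(b)-\mu_t(b)\}_+.$$
For each nonzero $v\in J-J$, put $F_v=\sum_{t,a}f_t(a,a+v)$. The left-hand side of (5.1) is $2\sum_vF_v$. Since the two steps have the same total mean, $\sum_vF_vv=0$.

The cone $\{F\ge0\mid\sum_v F_vv=0\}$ is generated by finitely many nonnegative integer vectors depending only on $J$. Write $F$ as a nonnegative combination of them. It suffices to bound each coefficient $\alpha$, and we may assume $\alpha\ge1$.

List the differences in the corresponding generator, with multiplicity, as $v_1,\ldots,v_L$. Then $\sum_iv_i=0$ and $F_{v_i}\ge\alpha$. All implied constants below depend only on $J$.

*2) An exchange identity.* Define
$$U_{i,t}=\frac1{F_{v_i}}\sum_{b-a=v_i}\frac{f_t(a,b)}{\mu_t(a)}\,1_{\{X_t=a\}},\qquad
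W_{i,t}=\frac1{F_{v_i}}\sum_{b-a=v_i}\frac{f_t(a,b)\,q_t(a)}{\mu_t(a)\,q_t(b)}\,1_{\{X_t=b\}},$$
where only terms with $f_t(a,b)>0$ are included. These variables lie in $[0,1]$. Put $U_i=\sum_tU_{i,t}$ and $W_i=\sum_tW_{i,t}$.

Let $t_1,\ldots,t_L$ be distinct. Changing the values $a_i$ in these trials to $b_i=a_i+v_i$ preserves the total. It multiplies the probability of the sample by $\prod_iq_{t_i}(b_i)/q_{t_i}(a_i)$. Hence
$$E\sum_{t_i\ \mathrm{distinct}}\ \prod_iU_{i,t_i}=E\sum_{t_i\ \mathrm{distinct}}\ \prod_iW_{i,t_i}. \tag{5.2}$$

*3) Means and fluctuations.* We have $EU_i=1$ and $EW_i=1-\gamma_i$, where
$$\gamma_i=\frac1{F_{v_i}}\sum_t\sum_{b-a=v_i}f_t(a,b)\Big\{1-\frac{q_t(a)}{\mu_t(a)}\,\frac{\mu_t(b)}{q_t(b)}\Big\}.$$
Both ratios in the braces are less than 1. The expression in braces is therefore at least $f_t(a,b)/\mu_t(a)$, and also at least $f_t(a,b)/q_t(b)$. With $\gamma=\max_i\gamma_i\in(0,1]$, it follows that
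$$\sum_tEU_{i,t}^2\le\gamma/\alpha,\qquad\sum_tEW_{i,t}^2\le\gamma/\alpha.$$

By Theorem A1 of the Appendix, the absolute central moments of $U_i$ and $W_i$ of each fixed order at least 2 are $O(\gamma/\alpha)$. Expanding the products about the means and using Hölder's inequality, we get
$$E\prod_iU_i=1+O(\gamma/\alpha),\qquad E\prod_iW_i\le1-\gamma+O(\gamma/\alpha). \tag{5.3}$$

Put $Z=\sum_{i,t}U_{i,t}^2$ and $M=\max_i|U_i-1|$. The terms of $\prod_iU_i$ with a repeated trial sum to at most
$$L^2Z(1+M)^L\le L^22^L(Z+Z^2+M^{2L}).$$
By Theorem A1, this has expectation $O(\gamma/\alpha)$.

The right-hand side of (5.2) is at most $E\prod_iW_i$. Hence (5.2) and (5.3) give
$$1-O(\gamma/\alpha)\le1-\gamma+O(\gamma/\alpha).$$
Since $\gamma>0$, we conclude that $\alpha=O(1)$. ∎

If totals are reported separately for several groups of trials, the theorem applies to each group. For a bounded hidden statistic, the averages filled in by the two steps then differ by at most a constant times the number of groups divided by $T$.

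### 5.2 The three possible orders of the gap

We return to equal laws with a finite support $J$. Let $\Delta_T$ be the maximum of $\|Q^E-Q^e\|$ over all possible data. Call $J$ a *lattice set* if it lies in $\mathbf Z^d$ after an invertible affine change of coordinates.

**Theorem 7.** Exactly one of the following holds.

1) $P$ is a gated chain, and $\Delta_T=0$ for every $T$.

2) $J$ is a lattice set but $P$ is not a gated chain, and
$$0<\tfrac12\sup_\eta P_\eta|h_\eta|\le\liminf_{T\to\infty}T\Delta_T\le\sup_TT\Delta_T\le C(J).$$

3) $J$ is not a lattice set, and $\liminf_{T\to\infty}\Delta_T>0$.

**Proof.** Case 1) is Theorem 1. In case 2), the upper bound is Theorem 6. The lower bound is Theorem 2 with $f=\mathrm{sign}\,h_\eta$, and it is positive by Theorem 5.

In case 3), the space $\mathcal L^\perp\subset\mathbf R^J$ of affine relations is not spanned by integer vectors, for otherwise $\mathcal L$ would have an integer basis containing $1$. So there is a function $f\notin\mathcal L$ orthogonal to all integer relations. Two samples with the same $\bar X$ have counts differing by an integer relation. Hence $Q^Ef$ is the sample mean of $f$.

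Since $f\notin\mathcal L$, there is a positive distribution $Q$ on $J$, with mean $\eta$ say, such that $Qf\ne P_\eta f$. Take samples whose empirical distributions tend to $Q$. Then $Q^Ef\to Qf$, while $Q^ef\to P_\eta f$. ∎

## Conclusions

The E-step is an e-projection for all data exactly at the gated chains, and these form exactly the minimal exponential families. Agreement of second moments up to $o(1/T)$ already forces this structure. For other finite lattice supports the gap has the exact order $1/T$, and the upper bound holds uniformly for unequal laws and arbitrary data. We have not determined the best constant $C(J)$. Nor have we classified agreement for a prescribed list of hidden statistics which does not contain the second moments.

## Appendix: Moments under Conditioning

In this appendix, $C_k$ denotes a constant depending only on $k$ and the finite set $J$. Its value may change from line to line.

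### A.1 Random signs with a zero sum

**Lemma.** Let $v_1,\ldots,v_T\in J-J$. Suppose that $\sum_t\varepsilon_tv_t=0$ has a solution in signs $\varepsilon_t=\pm1$, and let $\varepsilon$ be uniform on the solutions. Then, for all real $c_t$ and $k\ge2$,
$$E\Big|\sum_t\varepsilon_tc_t\Big|^k\le C_k\Big(\sum_tc_t^2\Big)^{k/2}.$$

**Proof.** Put $n=|J-J|$, and call $v_t$ the type of $t$. A solution gives a vector in $\mathbf N^{2n}$ which counts the indices of each type and sign. Consider all vectors in $\mathbf N^{2n}$ with zero signed sum and with the same residues modulo 4 of the totals of each type.

By Dickson's lemma, every subset of $\mathbf N^{2n}$ has finitely many coordinatewise minimal elements. There are finitely many choices of residues. So we can set aside at most $K=K(J)$ indices which admit signs with zero sum, leaving a multiple of four indices of each type.

Split the remaining indices into sets $I_1$ and $I_2$ containing the same even number of each type. Let $Y_1$ and $Y_2$ be the corresponding sums with independent uniform signs. Since $Y_1$ is a sum of two independent copies of a symmetric variable, the Cauchy–Schwarz inequality gives
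$$\Pr\{Y_1=y\}\le\Pr\{Y_1=0\}\qquad\text{for all }y.$$

The probabilities $b_l(z)=4^{-l}\binom{2l}{l+z}$ satisfy $b_l(z)\le2b_{2l}(z)$. Indeed, $b_l(z)/b_l(0)$ is nondecreasing in $l$, and
$$\frac{b_{2l}(0)}{b_l(0)}=\prod_{i=l+1}^{2l}\Big(1-\frac1{2i}\Big)\ge\frac12.$$
Applying this to each type, we obtain, for independent uniform signs,
$$\Pr\{Y_1=0\}\le2^n\Pr\{Y_1+Y_2=0\}\le2^{n+K}\Pr\Big\{\sum_t\varepsilon_tv_t=0\Big\}.$$

Consequently, given a zero sum, the signs outside $I_1$ have density at most $2^{n+K}$ with respect to independent uniform signs. The same holds for the signs outside $I_2$, which include those in $I_1$. Khintchine's inequality, applied to $I_1$ and to its complement, proves the lemma. ∎

### A.2 Sums over the trials

**Theorem A1.** Let $X_1,\ldots,X_T$ be independent $J$-valued variables conditioned on their total. Let $0\le u_t\le1$ be functions on $J$, and put
$$Y=\sum_tu_t(X_t),\qquad Z=\sum_tu_t(X_t)^2.$$
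If $\sigma^2=EZ\le1$, then
$$EZ^k\le C_k\sigma^2\quad(k\ge1),\qquad E|Y-EY|^k\le C_k\sigma^2\quad(k\ge2).$$

**Proof.** We use the standard symmetrization by a second copy. Let $X'$ be an independent copy of the conditioned sample, and condition further on the unordered pairs $\{X_t,X'_t\}$. Write $X_t-X'_t=\varepsilon_tv_t$ with $v_t$ determined by the pair, using an independent sign when $v_t=0$.

Exchanging the members of a pair preserves the product of the original probabilities. The two totals are equal exactly when $\sum_t\varepsilon_tv_t=0$. Hence $\varepsilon$ is uniform on the solutions of this equation. Jensen's inequality and the lemma give, for $k\ge2$,
$$E|Y-EY|^k\le E|Y-Y'|^k\le C_kEZ^{k/2}. \tag{A.1}$$

Apply (A.1) to the functions $u_t^2$. Since $u_t^4\le u_t^2$, we get
$$EZ^k\le C_k(\sigma^{2k}+EZ^{k/2}).$$
Starting from $EZ=\sigma^2$, this proves the first bound when $k$ is a power of two. For other $k$, use $Z^k\le Z+Z^{2^i}$ with $2^i\ge k$. The second bound now follows from (A.1). ∎
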